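\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ssum}{\sideset{}{^{\pm}}\sum}

\title{Sharp Error Bounds for the Gaussian Approximation\\ of Collective Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
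\maketitle

\begin{abstract}
A Collective Graphical Model (CGM) is the joint law of the clique counts of $N$ independent draws from a discrete graphical model. Liu, Sheldon, and Dietterich showed that, for a fixed model with a junction tree, this law converges weakly to a Gaussian graphical model (GCGM). This paper determines the size of the error, uniformly over models, when the GCGM density is restricted to integer tables. Let $\Lambda$ be the sum of the reciprocals of all clique probabilities. On every junction tree the relative entropy is $O(\Lambda/N)$, and we find its leading constant. Once all expected counts exceed an absolute constant, the total variation distance has exact order $\min(1,\sqrt{\Lambda/N})$. We then remove the junction tree assumption. For models on $n$ nodes with bounded degrees, domains and potentials, the squared Hellinger distance is always $O(n^2/N)$, and it is $O(n/N)$ if the Gibbs sampler of the individual model has bounded relaxation time. Both rates are optimal.
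\end{abstract}

\section{Introduction}

Suppose that $N$ birds migrate independently and that we record only how many of them move between each pair of sites on each day. Or suppose that a census publishes many overlapping tables about the same $N$ people. It is convenient to treat such counts as jointly Gaussian. But the number of counts grows with the length of the season or the size of the questionnaire, and it may be comparable to $N$. We then need to know how large the population must be relative to the model.

The Collective Graphical Model (CGM) of \citet{sd11} describes these data. Each individual follows a discrete graphical model, and the CGM is the joint distribution of the resulting clique tables. On a junction tree it is the hyper-multinomial law studied by \citet{sundberg} and \citet{dl93}. The main theorem of \citet{lsd14} says that the standardized CGM converges in distribution to a Gaussian with the same conditional independence properties. They call the moment-matched Gaussian the GCGM. Their theorem keeps the model fixed, gives no rate, and assumes a junction tree.

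The closest quantitative results are of three kinds. First, a single clique gives a multinomial distribution. Its local expansion is classical \citep{arenbaev}, and the $1/N$ term of its entropy is known for fixed probabilities \citep{cg12}. Improving on \citet{carter}, \citet{ouimet} bounded the total variation distance between a jittered $d$-dimensional multinomial and its Gaussian by $O(dN^{-1/2}\sqrt{p_{\max}/p_{\min}})$ as $N\to\infty$. Second, \citet{blx} treat general integer vectors in total variation. Their bounds contain a term $d^3N^{-1/2}\log N$ and depend on the extreme eigenvalues of the covariance matrix. Third, in Wasserstein distance, \citet{bonis} obtains the rate $d/\sqrt N$ for standardized summands of length $O(\sqrt d)$. \citet{cfp} obtain $\sqrt{d/N}$, but under a Euclidean Poincar\'e inequality, which no nonconstant discrete vector satisfies.

This leaves three questions. What is the true error of the GCGM on a large junction tree? Could a different Gaussian do better? What happens on graphs, such as grids, whose triangulations have very large cliques?

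Theorem~\ref{thm:tree} answers the first two. The error is governed by
\[
\Lambda=\sum_{C}\sum_{i_C}\frac1{\mu_C(i_C)},
\]
the sum of the reciprocals of the clique probabilities. Apart from the case of small expected counts, the GCGM is accurate in total variation exactly when $N\gg\Lambda$, and in that range no other mean and covariance improve the rate. The constants are absolute, and there is no assumption on mixing, on the domain size, or on the shape of the tree. Theorem~\ref{thm:general} answers the third question for models on $n$ nodes with bounded degrees, domains and potentials, where the dimension $d$ is of order $n$. The threshold is $N\asymp n$ if the Gibbs sampler has bounded relaxation time. In the worst case it is $N\asymp n^2$.

Together the theorems show that the junction tree has a statistical role as well as a computational one. Among bounded models, triangulated graphs always have a linear threshold, whereas general graphs can have a quadratic one.

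\section{Problem Statement and Notation}

Let $G$ be a graph with $n$ nodes, none of them isolated, and let $\C$ be its set of maximal cliques. The individual model is
\[
p(\x)\propto\exp\Big(\sum_{C\in\C}\theta_C(\x_C)\Big),\qquad \x\in\{1,\dots,L\}^n,
\]
with $L\ge2$ and real parameters $\theta_C(i_C)$. Write $\mu_A(i_A)=\Pr(\x_A=i_A)$. For independent draws $\x^1,\dots,\x^N$, the count tables are $\n_A(i_A)=\sum_m\I(\x^m_A=i_A)$.

\paragraph{Minimal Coordinates.}
As in \citet{lsd14}, we remove redundant counts with the representation of \citet{lw13}. For each nonempty complete set $D$ of nodes and each $i_D\in\{1,\dots,L-1\}^D$, let $T_{(D,i_D)}(\x)=\I(\x_D=i_D)$. These indicators form a vector $T\in\{0,1\}^d$ whose covariance matrix $\Sigma$ is invertible. Put $W=\sum_mT(\x^m)$.

For a complete set $A$, the coordinates of $W$ with $D\subseteq A$ are sums of entries of $\n_A$. Conversely, the identity $\I(x_v=L)=1-\sum_{l<L}\I(x_v=l)$ expresses $\n_A$ as an affine function of these coordinates with integer coefficients. The same formulas identify $\R^d$ with the families of real clique tables that have total $N$ and agree on overlaps. They identify $\Z^d$ with the families that have integer entries.

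\paragraph{The CGM and the Lattice GCGM.}
The CGM is the law $P$ of $W$. The GCGM is $\mathcal N(N\E T,N\Sigma)$, and we write $\phi$ for its density. These two laws are mutually singular, so we compare them on the lattice.

\begin{definition}
The lattice GCGM is $Q(w)=\phi(w)/Z$ for $w\in\Z^d$, where $Z=\sum_{w\in\Z^d}\phi(w)$. A lattice Gaussian is any probability mass function on $\Z^d$ whose logarithm is a polynomial of degree at most two.
\end{definition}

The next lemma compares sums over the lattice with integrals. It uses Poisson summation in the way familiar from the study of lattice Gaussians \citep{mr07}. All lemmas are proved in the appendices.

\begin{lemma}\label{lem:lattice}
Choose any affine coordinates in which the lattice is $\Z^d$. Let $\sigma_t^2$ be the variance under $\phi$ of coordinate $t$ given the earlier coordinates, and put
\[
\vartheta(s)=2\sum_{j\ge1}e^{-\pi^2sj^2},\qquad \eta=\sum_{t=1}^d\vartheta(\sigma_t^2).
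\]
\begin{itemize}
\item[(i)] We have $\log Z\le\eta$. If every $\vartheta(\sigma_t^2)\le1/2$, then also $\log Z\ge-2\eta$.
\item[(ii)] If $\eta\le1/2$, then $|\E_Qf-\E_\phi f|\le K\eta(\E_\phi f^2)^{1/2}$ for every polynomial $f$ of degree at most $12$, where $K$ is absolute.
\end{itemize}
\end{lemma}

Note that $\vartheta(s)\le K\min(s^{-1},s^{-2})$ for all $s>0$, and $\vartheta(s)\le\min(1/2,Ke^{-s})$ for $s\ge1/2$.

\paragraph{Conventions.}
The letters $c$ and $K$ denote positive constants that may change from line to line. Norms of vectors and tensors are Euclidean. We write $\TV=\frac12\sum|P-Q|$, $\Hel^2=\sum(\sqrt P-\sqrt Q)^2$ and $\KL=\sum P\log(P/Q)$, so that
\[
\Hel^2/2\le\TV\le\Hel\le\sqrt{\KL}.
\]
We use two standard inequalities. Hypercontractivity says that a polynomial $f$ of degree at most three in a Gaussian vector satisfies $\|f\|_q\le(q-1)^{3/2}\|f\|_2$ for $q\ge2$ \citep[Chapter~5]{janson}. The Paley--Zygmund inequality says that a real random variable $X$ with $\E X>0$ satisfies $\Pr(X\ge\E X/2)\ge(\E X)^2/(4\E X^2)$.

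\section{The Error of the Normal Approximation on Junction Trees}\label{sec:tree}

In this section $G$ is triangulated and all constants are absolute. We first state the result. We then write $\log(P/\phi)$ as a signed sum of one-dimensional terms, and show that its leading part is a cubic polynomial whose size can be computed exactly.

Root the junction tree and list the cliques $C_1,C_2,\dots$ with parents before children. Let $S_j$ be the separator between $C_j$ and its parent, with $S_1=\emptyset$. Then $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$, and given $\x_{S_j}$ the variables in $C_j\setminus S_j$ are independent of the earlier ones \citep{lauritzen}. Define
\[
\rho_A=\sum_{i_A}\frac1{\mu_A(i_A)}-3L^{|A|}+2,\qquad
\rho=\sum_j(\rho_{C_j}-\rho_{S_j}),\qquad
\lambda_*=N\min_{C,i_C}\mu_C(i_C).
\]
Here $\rho_\emptyset=0$. Lemma~\ref{lem:skew} below shows that $\Lambda/4\le\rho\le\Lambda$.

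\begin{theorem}\label{thm:tree}
There are absolute constants $c,K>0$ such that the following hold for every model on a triangulated graph and every $N\ge1$.
\begin{itemize}
\item[(i)] $\KL(P\|Q)\le K\Lambda/N$. If $\lambda_*\ge1$, then
\[
\Big|\KL(P\|Q)-\frac{\rho}{12N}\Big|\le\frac{K}{\lambda_*}\cdot\frac{\rho}{N}.
\]
\item[(ii)] If $\lambda_*\ge K$, then
\[
c\min\big(1,\sqrt{\Lambda/N}\big)\le\TV(P,Q)\le K\min\big(1,\sqrt{\Lambda/N}\big).
\]
The upper bound holds without the condition on $\lambda_*$.
\item[(iii)] If $N\ge K\Lambda$, then every lattice Gaussian $Q'$ satisfies $\TV(P,Q')\ge c\sqrt{\Lambda/N}$.
\item[(iv)] If a separator $S$ separates $A$ from $B$ in the junction tree, then the tables of $A$ and $B$ are independent given the table of $S$, under $Q$ as well as under $\phi$.
\end{itemize}
\end{theorem}

The constant in (i) is a lattice counterpart of the fixed-dimension entropy expansion of \citet{bcg}. Here the relative error is uniform over all junction trees and parameters.

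\subsection{Factored Densities}

A \emph{cell} is a clique $C_j$ together with a setting of its variables. A \emph{row} is the set of cells of $C_j$ that share a given setting of $S_j$. Each cell or row $a$ is an event for an individual. Let $\mu_a$ be its probability, $\bar I_a$ its centered indicator, and $n_a$ its count. Put $\lambda_a=N\mu_a$ and $x_a=n_a-\lambda_a$. The symbol $\sum^{\pm}$ denotes the sum over all cells minus the sum over all rows. Let $\pi_\lambda$ be the Poisson mass function with mean $\lambda$, and let $\varphi_\lambda$ be the density of $\mathcal N(\lambda,\lambda)$.

\begin{proposition}\label{prop:factor}
On the support of $P$ and on $\R^d$, respectively,
\begin{equation}\label{eq:factor}
P=\frac{\prod_{\text{cells }a}\pi_{\lambda_a}(n_a)}{\prod_{\text{rows }r}\pi_{\lambda_r}(n_r)},
\qquad
\phi=\frac{\prod_{\text{cells }a}\varphi_{\lambda_a}(n_a)}{\prod_{\text{rows }r}\varphi_{\lambda_r}(n_r)}.
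\end{equation}
Moreover, in Lemma~\ref{lem:lattice} one can take as coordinates the counts of $d$ distinct cells $a$, with $\sigma_a^2\ge\lambda_a/2$.
\end{proposition}

\begin{proof}
Given the values of all individuals on the earlier cliques, the rows $r$ of $C_j$ are independent multinomials with totals $n_r$ and probabilities $q_a=\mu_a/\mu_r$. A multinomial is a vector of independent Poisson variables conditioned on its sum. This gives the first formula, which is a rewriting of that of \citet{sundberg}.

Order the rows by $j$, and set aside a cell of largest probability in each row. The other cells can take arbitrary values, and they determine the tables, because each row total is fixed by earlier cliques. These free cells identify real tables with $\R^d$ and integer tables with $\Z^d$. The change from minimal coordinates therefore has determinant $\pm1$.

The second product is the density of the process that generates each row as independent $\mathcal N(\lambda_a,\lambda_a)$ variables conditioned on their sum $n_r$. In both processes, the residual $(n_a-q_an_r)_{a\in r}$ has mean zero given the earlier rows and has unconditional covariance $\lambda_r(\operatorname{diag}(q)-qq^\top)$. In both, the tables are the same affine function of the residuals. So the second process is a Gaussian vector with the mean and covariance of the CGM, and its density is $\phi$.

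Finally, given the earlier free cells, a free cell $a$ has variance $\lambda_a(1-\lambda_a/\lambda')$. Here $\lambda'$ is the total expected count of $a$, the later free cells of its row, and the cell set aside. Thus $\lambda'\ge2\lambda_a$.
\end{proof}

It follows that on the support of $P$,
\[
F:=\log\frac P\phi=\ssum_a\ell_a,\qquad
\ell_a=\log\frac{\pi_{\lambda_a}(n_a)}{\varphi_{\lambda_a}(n_a)}.
\]
Each $n_a$ is binomial. The next lemma is a moment version of the Stirling expansion used by \citet{ouimet}.

\begin{lemma}\label{lem:cell}
Let $a$ be a cell or row, and drop the subscript $a$. Under $P$ we have $|\E\ell|\le K/\lambda$. If $\lambda\ge1$ and $\psi=x^3/(6\lambda^2)-x/(2\lambda)$, then
\begin{gather*}
\Big|\E\ell-\frac{1-3\mu+\mu^2}{12\lambda}\Big|\le\frac K{\lambda^2},
\qquad \|\ell-\psi\|_2\le\frac K\lambda,\\
\Big\|\psi+\frac x{2N}-\frac1{6\lambda^2}\sum_{i,j,k\text{ distinct}}\bar I(\x^i)\bar I(\x^j)\bar I(\x^k)\Big\|_2\le\frac K\lambda .
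\end{gather*}
\end{lemma}

The cubic terms of different cliques may be strongly correlated. They become orthogonal once the separator terms are subtracted, which is why no mixing assumption is needed.

\begin{lemma}\label{lem:skew}
Let $\kappa=\sum^\pm_a\mu_a^{-2}\bar I_a^{\otimes3}\in L^2(p)^{\otimes3}$. Then $\|\kappa\|^2=\rho$, and $\Lambda/4\le\rho\le\Lambda$.
\end{lemma}

\subsection{Upper and Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Put $\varepsilon=\Lambda/N=\sum_{\text{cells}}1/\lambda_a$. The same sum over rows is at most $\varepsilon$. Proposition~\ref{prop:factor} gives $\eta\le K\varepsilon\min(1,1/\lambda_*)$.

Proof of (i): We have $\KL(P\|Q)=\E_PF+\log Z$. Lemmas~\ref{lem:lattice} and~\ref{lem:cell} bound both terms above by $K\varepsilon$. If $\lambda_*\ge1$, they give $|\log Z|\le K\varepsilon/\lambda_*$ and
\[
\E_PF=\frac1{12N}\ssum_a\Big(\frac1{\mu_a}-3+\mu_a\Big)+O\Big(\frac\varepsilon{\lambda_*}\Big)
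=\frac\rho{12N}+O\Big(\frac\varepsilon{\lambda_*}\Big).
\]
Since $\varepsilon\le4\rho/N$, this proves (i).

Proof of (iii): Suppose that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a small absolute constant. Then $\lambda_*\ge1/\varepsilon\ge1$. Let $\Psi=\sum^\pm_a\psi_a$. By Lemma~\ref{lem:cell}, whenever $\lambda_*\ge1$,
\begin{equation}\label{eq:rem}
\|F-\Psi\|_{L^2(P)}\le K\varepsilon .
\end{equation}
The polynomial $f=\Psi+\log(\phi/Q')$ has the same cubic part as $\Psi$, and $\log(P/Q')=f+(F-\Psi)$.

Under $\phi$, the $x_a$ are centered Gaussians with covariances $N\langle\bar I_a,\bar I_{a'}\rangle$. The part of $x_a^3$ orthogonal to all quadratic polynomials is $x_a^3-3x_a\E_\phi x_a^2$. Two such parts have inner product $6N^3\langle\bar I_a,\bar I_{a'}\rangle^3$. Hence, whatever $Q'$ is,
\[
s^2:=\E_\phi f^2\ge\frac{6N^3}{36N^4}\|\kappa\|^2=\frac\rho{6N}\ge\frac\varepsilon{24}.
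\]
Apply Lemma~\ref{lem:lattice}(ii) to $f^2$ and $f^4$, and use hypercontractivity. For small $\varepsilon_0$ this gives $\E_Qf^2\ge s^2/2$ and $\E_Qf^4\le Ks^4$. The Paley--Zygmund inequality for $f^2$ then gives $Q(|f|\ge\sqrt\varepsilon/10)\ge c_1$, with $c_1$ absolute.

By (i), $\TV(P,Q)\le K\sqrt\varepsilon$. By \eqref{eq:rem}, $P(|F-\Psi|>\sqrt\varepsilon/20)\le K\varepsilon$. So for small $\varepsilon_0$ we have $|\log(P/Q')|\ge\sqrt\varepsilon/20$ with $P$-probability at least $c_1/2$. Therefore
\[
2\,\TV(P,Q')\ge\E_P|1-Q'/P|\ge c\sqrt\varepsilon .
\]

Proof of (ii): The upper bound follows from (i). For $\varepsilon\le\varepsilon_0$ the lower bound follows from (iii), so let $\varepsilon>\varepsilon_0$. Define
\[
U=\frac1{6N^2}\sum_{i,j,k\text{ distinct}}\kappa(\x^i,\x^j,\x^k).
\]
The kernel $\kappa$ is symmetric and centered in each argument, so $\E U^2=N^{-4}\binom N3\rho\le\varepsilon$. Since $\sum^\pm_ax_a=0$, Lemma~\ref{lem:cell} gives $\|\Psi-U\|_2\le K\varepsilon$. Together with \eqref{eq:rem} and the bound on $|\log Z|$, this yields
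\[
\|\log(P/Q)\|_{L^2(P)}\le\sqrt\varepsilon+K\varepsilon\le(\varepsilon_0^{-1/2}+K)\varepsilon .
\]
If $\lambda_*$ exceeds a large absolute constant, then (i) gives $\E_P\log(P/Q)\ge\varepsilon/50$. By the Paley--Zygmund inequality, $\log(P/Q)\ge\varepsilon_0/100$ with $P$-probability at least $c$. Hence $\TV(P,Q)=\E_P(1-Q/P)_+\ge c$.

Proof of (iv): Cut the junction tree at $S$. Each factor of $\phi$ in \eqref{eq:factor} depends only on the minimal coordinates $(D,i_D)$ with $D$ inside a single clique. The coordinates that belong to both sides of the cut are exactly those with $D\subseteq S$, and fixing them is the same as fixing the table of $S$. Once they are fixed, $\phi$ is a product of two functions of disjoint sets of coordinates. This gives conditional independence both on $\R^d$ and on $\Z^d$.
\end{proof}

\noindent\textbf{Remark:} For a Markov chain of length $n$ whose pair probabilities are of order $L^{-2}$, we have $\Lambda\asymp nL^4$, however slowly the chain mixes. The lower bound in (ii) needs some condition on $\lambda_*$. If the probability of one cell of a multinomial tends to zero with $N$ fixed, then $\Lambda\to\infty$, although in the limit both $P$ and $Q$ simply leave that cell empty.

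\section{Models without a Junction Tree}\label{sec:general}

We now let $G$ be any graph without isolated nodes and count only its own cliques, with no fill-in edges. The CGM then has no product formula like \eqref{eq:factor}, so we need a different argument.

\begin{definition}
The individual model is $b$-bounded if $L$, the maximum degree of $G$, and all $|\theta_C(i_C)|$ are at most $b$. Its relaxation time $\tau$ is the inverse spectral gap of the continuous-time Gibbs sampler that resamples each node at rate one.
\end{definition}

In this section and in Appendices~\ref{app:smooth}--\ref{app:example}, constants may depend on $b$ and on nothing else. We have $n\le d\le Kn$. Any setting of boundedly many nodes has probability at least $c$ given the other nodes. Testing the spectral gap on a function of one node shows that $\tau\ge1$.

\begin{theorem}\label{thm:general}
For every $b$ there are $c,K>0$ such that (i) and (ii) hold for all $b$-bounded models.
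\begin{itemize}
\item[(i)] For every $N\ge1$,
\[
\Hel^2(P,Q)\le K\,\frac{n\min(\tau,n)}N .
\]
\item[(ii)] If $N\ge K\log n$, then $\Hel^2(P,Q)\ge c\min(1,n/N)$.
\item[(iii)] For some absolute $b$, there are $b$-bounded models with $L=2$ and arbitrarily large $n$ such that $\Hel^2(P,Q)\ge c\min(1,n^2/N)$ for all $N\ge K\log n$.
\end{itemize}
\end{theorem}

For example, $\tau$ is bounded under a uniform Dobrushin condition \citep{wu}, so the threshold for a high-temperature Ising model on a square grid is $N\asymp n$. Triangulating the grid would make $\Lambda$ exponential in $\sqrt n$. For a $b$-bounded model whose graph is already triangulated, $\Lambda\asymp n$, and Theorem~\ref{thm:tree} gives $\Hel^2\le Kn/N$ whatever $\tau$ is. Part (iii) shows that this fails on general graphs.

\subsection{Upper Bound}

We show that $W$ is insensitive to small shifts, and that it can be coupled closely to the Gaussian. Passing from a transport bound to a stronger distance by smoothness is a known strategy for count vectors \citep{vv11}. The first lemma extracts Bernoulli parts in the manner of \citet{mcdonald}, in all $d$ directions at once.

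\begin{lemma}\label{lem:smooth}
We have $\Sigma\succeq cI$, and $\Hel^2(W+h,W)\le K|h|^2/N$ for every $h\in\Z^d$.
\end{lemma}

The second lemma adapts the interpolation and Hermite expansion of \citet{bonis}. Its $n^2$ bound is essentially his, for an unstandardized covariance. The $n\tau$ bound comes from solving the Poisson equation of the Gibbs sampler, in analogy with the Stein kernels of \citet{cfp}.

\begin{lemma}\label{lem:coupling}
There is a coupling of $W$ with $\z\sim\phi$ such that $\E|W-\z|^2\le Kn\min(\tau,n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Since $\Hel^2\le2$, we may assume that $N$ exceeds a large constant. Put $\omega=n\min(\tau,n)\ge n$. Split the population into two parts whose sizes differ by at most one, and write $W=W'+W''$. Take independent couplings $(W',\z')$ and $(W'',\z'')$ from Lemma~\ref{lem:coupling}, so that $\z=\z'+\z''$ has density $\phi$. Let $[\cdot]$ round each coordinate to the nearest integer.

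Condition on $(W',\z')$. Joint convexity of $\Hel^2$ and Lemma~\ref{lem:smooth} for $W''$ give
\[
\Hel^2(W,[\z']+W'')\le K\,\E|W'-[\z']|^2/N\le K\omega/N .
\]
Next, $[\z']+W''=[\z'+W'']$, and rounding cannot increase $\Hel$. Two Gaussians with covariance $\Omega$ whose means differ by $h$ satisfy $\Hel^2\le h^\top\Omega^{-1}h/4$. Conditioning on $(W'',\z'')$ and using $\Sigma\succeq cI$, we get
\[
\Hel^2([\z']+W'',[\z])\le K\,\E|W''-\z''|^2/N\le K\omega/N .
\]
Finally, Jensen's inequality on the unit cube centered at $w$ gives $\Pr([\z]=w)\ge\phi(w)\exp(-\tr(\Sigma^{-1})/(24N))$. Every $\sigma_t^2$ is at least $cN$, so Lemma~\ref{lem:lattice}(i) yields
\[
\Hel^2(Q,[\z])\le\KL(Q\|[\z])\le\frac{\tr(\Sigma^{-1})}{24N}-\log Z\le\frac{Kn}N .
\]
The triangle inequality for $\Hel$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

We distinguish $P$ from $Q$ with a cubic statistic, as \citet{bder} do with signed triangles for random geometric graphs. Call $Y=Y(\x)$ a \emph{standardized feature vector} if it is an affine function of $T(\x)$ with mean zero and identity covariance. Its skewness is $\gamma(Y)=\|\E Y^{\otimes3}\|$.

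\begin{lemma}\label{lem:test}
Suppose that $\eta\le1/2$, and let $Y$ be a standardized feature vector with $|Y|^2\le K_0N$. Then
\[
\Hel(P,Q)\ge c\min\big(1,\ \gamma(Y)/\sqrt N-K\eta\big),
\]
where $c$ and $K$ depend only on $K_0$.
\end{lemma}

For part (iii) we build a model of size $O(2^k)$ that computes all $2^k$ parities of $k$ random bits, each with a small error probability. It stores bits in redundant bundles, an idea due to \citet{vn56}; see also \citet{pippenger}. The bundles shrink toward the outputs, which keeps the size linear.

\begin{lemma}\label{lem:example}
There is an absolute $b$ such that, for every $m=2^k\ge4$, some $b$-bounded model with $L=2$ and $m\le n\le12m$ has a standardized feature vector with $|Y|^2=m-1$ and $\gamma(Y)^2\ge(m-1)(m-2)/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii) and (iii)]
Since $\sigma_t^2\ge cN$, we have $\eta\le Kne^{-cN}$ once $N$ exceeds a constant. So when $N\ge K\log n$ with $K$ large and $\gamma(Y)\ge c$, Lemma~\ref{lem:test} gives
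\begin{equation}\label{eq:test}
\Hel^2(P,Q)\ge c\min(1,\gamma(Y)^2/N).
\end{equation}

Proof of (ii): The graph has at least $n/2$ edges, so we can greedily choose $r=\min(N,\lceil n/(4b)\rceil)$ disjoint edges. Let $X$ be the subvector of $T-\E T$ formed by the coordinates whose set $D$ lies in a chosen edge. Its covariance satisfies $\Omega\succeq cI$. Put $Y=\Omega^{-1/2}X$, so that $|Y|^2\le Kr\le KN$.

For a chosen edge $e$, let $\bar I_e$ be the centered indicator of its least likely setting, which has probability $p_e\le1/4$. Then $\bar I_e=u_e\cdot X$, where the $u_e$ are nonzero integer vectors with disjoint supports. Set
\[
w_e=\frac{u_e}{|u_e|^2},\qquad f_e=w_e^\top\Omega^{-1}X,\qquad
B=\sum_e(\Omega^{1/2}u_e)^{\otimes2}\otimes\Omega^{-1/2}w_e .
\]
We have $\E f_e=0$, $\E\bar I_ef_e=1$ and $\bar I_e^2=(1-2p_e)\bar I_e+p_e(1-p_e)$. Hence
\[
\langle\E Y^{\otimes3},B\rangle=\sum_e\E\bar I_e^2f_e=\sum_e(1-2p_e)\ge r/2 .
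\]
The matrix $\Omega^{-1/2}$ has bounded operator norm, the $w_e$ are orthogonal with $|w_e|\le1$, and $|\Omega^{1/2}u_e|^2=\E\bar I_e^2\le1$. Therefore $\|B\|^2\le Kr$. By Cauchy--Schwarz, $\gamma(Y)^2\ge cr$, and \eqref{eq:test} proves (ii).

Proof of (iii): Take the models of Lemma~\ref{lem:example}, for which $\gamma(Y)^2\ge cn^2$. If $N\ge m$, apply \eqref{eq:test}. If $N<m$, then $N<n$, and (ii) already gives $\Hel^2\ge c$.
\end{proof}

\section{Consequences for Inference with Noisy Observations}

Weak convergence of priors does not in general control posteriors, but the distances above do. Let $p(\y\mid w)$ be any observation model, such as exact or Poisson observations of the node counts. Extend it in any way to the lattice points outside the support of $P$. Let $P_\y$ and $Q_\y$ be the laws of $\y$ under the priors $P$ and $Q$.

\begin{proposition}
If $\y$ is drawn from the true model $P_\y$, then
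\begin{gather*}
\E\,\KL\big(P(\cdot\mid\y)\,\|\,Q(\cdot\mid\y)\big)+\KL(P_\y\|Q_\y)=\KL(P\|Q),\\
\E\,\TV\big(P(\cdot\mid\y),Q(\cdot\mid\y)\big)\le2\,\TV(P,Q).
\end{gather*}
\end{proposition}

\begin{proof}
The two joint laws of $(W,\y)$ have likelihood ratio $P/Q$, so their distances equal those of the priors. The first identity is then the chain rule. For the second claim, apply the triangle inequality to the joint laws $P_\y P(\cdot\mid\y)$, $Q_\y Q(\cdot\mid\y)$ and $P_\y Q(\cdot\mid\y)$, and use $\TV(P_\y,Q_\y)\le\TV(P,Q)$.
\end{proof}

The expected total variation error of the posterior is therefore $O(\sqrt{\Lambda/N})$ on a junction tree, and $O(\sqrt{n\min(\tau,n)/N})$ for a bounded model, for every noise distribution. These bounds concern the exact posterior under $Q$. They do not include the further error of an algorithm such as expectation propagation.

\section{Concluding Remarks}

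This paper has replaced the limit theorem for the GCGM with two-sided finite-population bounds. On a junction tree the required population is of order $\Lambda$, and the moment-matched Gaussian attains the best possible rate. For bounded models on general graphs the requirement lies between $n$ and $n^2$, and both ends occur. Two problems are not settled here. One is the exact total variation error when some expected counts are small. The other is the exact threshold for a given slowly mixing model without a junction tree. Our lower bounds also concern the joint law of all counts, so individual posterior means may be accurate for smaller populations.

\appendix

\section{Proof of Lemma~\ref{lem:lattice}: Sums over the Lattice}

By Poisson summation, the density of $\mathcal N(m,s)$ sums over $\Z$ to $\sum_{j\in\Z}e^{-2\pi^2sj^2}\cos(2\pi jm)$. This is within $\vartheta(s)$ of one for every $m$. Write $\phi$ as a product of conditional densities and sum out the coordinates from last to first. We get $Z\le\prod_t(1+\vartheta(\sigma_t^2))$, and $Z\ge\prod_t(1-\vartheta(\sigma_t^2))$ when all these factors are positive. Since $\log(1-u)\ge-2u$ on $[0,1/2]$, part (i) follows.

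For (ii), let $\Omega$ be the covariance of $\phi$. Poisson summation gives
\[
Z\,\E_Qf=\sum_{\xi\in\Z^d}\E_\phi\big[f(\z)e^{2\pi i\xi\cdot\z}\big].
\]
Put $a=4\pi^2\xi^\top\Omega\xi$. By the Hermite expansion of the exponential, the projection of $e^{2\pi i\xi\cdot\z}$ onto polynomials of degree at most $12$ has squared norm $e^{-a}\sum_{k\le12}a^k/k!\le2^{12}e^{-a/2}$. So the term indexed by $\xi$ has modulus at most $64(\E_\phi f^2)^{1/2}e^{-\pi^2\xi^\top\Omega\xi}$.

The Cholesky factorization gives $\xi^\top\Omega\xi=\sum_t\sigma_t^2(\xi_t+\sum_{t'>t}l_{t't}\xi_{t'})^2$ for some real numbers $l_{t't}$. Again by Poisson summation, $\sum_{j\in\Z}e^{-s(j+u)^2}$ is largest at $u=0$. Summing over $\xi_1,\xi_2,\dots$ in turn gives
\[
\sum_\xi e^{-\pi^2\xi^\top\Omega\xi}\le\prod_t(1+\vartheta(\sigma_t^2))\le e^\eta .
\]
Hence $|Z\,\E_Qf-\E_\phi f|\le64(e^\eta-1)(\E_\phi f^2)^{1/2}$. Combining this with $|\log Z|\le2\eta$ proves (ii). \qed

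\section{Proof of Lemma~\ref{lem:cell}: A Single Count}

Let $k\sim\mathrm{Bin}(N,\mu)$ be the count, so that
\[
\ell=-\lambda+k\log\lambda-\log k!+\tfrac12\log(2\pi\lambda)+x^2/(2\lambda).
\]
If $\lambda<1$, the bounds $\E\log k!\le\E k(k-1)\le\lambda^2$ and $\E x^2\le\lambda$ give $\E|\ell|\le K(1+|\log\lambda|)\le K/\lambda$.

Now let $\lambda\ge1$, $u=x/\lambda$ and $w=x/\sqrt\lambda$. With $h(u)=(1+u)\log(1+u)-u$,
\[
\ell=-\lambda h(u)+\lambda u^2/2+\tfrac12\log(2\pi\lambda)-(\log k!-k\log k+k).
\]
We claim that for every integer $k\ge0$,
\begin{equation}\label{eq:stirling}
\ell=\frac{w^3-3w}{6\lambda^{1/2}}+\frac{3w^2-w^4-1}{12\lambda}
+\frac{3w^5-10w^3+5w}{60\lambda^{3/2}}+O\Big(\frac{1+w^6}{\lambda^2}\Big).
\end{equation}
For $|u|\le1/2$, Stirling's formula gives
\[
\ell=-\lambda h(u)+\lambda u^2/2-\tfrac12\log(1+u)-\frac1{12\lambda(1+u)}+O(\lambda^{-3}).
\]
Taylor expansion, with $h(u)=u^2/2-u^3/6+u^4/12-u^5/20+O(u^6)$, then gives \eqref{eq:stirling}. For $|u|>1/2$, use $0\le h(u)\le u^2$ and $0\le\log k!-k\log k+k\le k$. These show that $\ell$ is $O(\lambda u^6)=O(w^6/\lambda^2)$, and so is each explicit term of \eqref{eq:stirling}.

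Each cumulant of $k$ of fixed order is $O(\lambda)$. Thus $\E w^{12}\le K$, $\E w^5=O(\lambda^{-1/2})$, and
\[
\E w=0,\quad \E w^2=1-\mu,\quad \E w^3=\frac{(1-\mu)(1-2\mu)}{\sqrt\lambda},\quad \E w^4=3(1-\mu)^2+O(1/\lambda).
\]
Taking expectations in \eqref{eq:stirling} gives the stated formula for $\E\ell$, and in particular $|\E\ell|\le K/\lambda$. The first term of \eqref{eq:stirling} is $\psi$, so $\|\ell-\psi\|_2\le K/\lambda$.

Finally, let $s_q=\sum_m\bar I(\x^m)^q$. The sum over distinct triples equals $x^3-3xs_2+2s_3$. Here $s_2=\lambda(1-\mu)+(1-2\mu)x$ and $|s_3|\le s_2$. So this sum differs from $x^3-3\lambda(1-\mu)x$ by at most $K\lambda$ in $L^2$. Dividing by $6\lambda^2$ and using $\mu/\lambda=1/N$ gives the last claim. \qed

\section{Proof of Lemma~\ref{lem:skew}: Additivity of the Cubic Term}

Let $\kappa_A=\sum_i\mu_A(i)^{-2}\bar I_{A,i}^{\otimes3}$, where $\bar I_{A,i}$ is the centered indicator of $\x_A=i$. Then $\kappa=\sum_j(\kappa_{C_j}-\kappa_{S_j})$. A centered function $f$ of $\x_A$ satisfies $\langle\bar I_{A,i},f\rangle=\mu_A(i)f(i)$. For three such functions, therefore,
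\begin{equation}\label{eq:third}
\langle\kappa_A,f\otimes g\otimes h\rangle=\E[fgh].
\end{equation}
In particular,
\[
\|\kappa_A\|^2=\sum_i\frac{\E\bar I_{A,i}^3}{\mu_A(i)^2}
=\sum_i\frac{(1-\mu_A(i))(1-2\mu_A(i))}{\mu_A(i)}=\rho_A .
\]
Let $\Pi_j$ be conditional expectation given the variables of $C_1\cup\dots\cup C_{j-1}$. On functions of $\x_{C_j}$ it acts as conditional expectation given $\x_{S_j}$. Applying \eqref{eq:third} to centered functions of $\x_{S_j}$ shows that $\Pi_j^{\otimes3}\kappa_{C_j}=\kappa_{S_j}$. Hence $\|\kappa_{C_j}-\kappa_{S_j}\|^2=\rho_{C_j}-\rho_{S_j}$. The orthogonal projection $\Pi_j^{\otimes3}$ annihilates the $j$th difference and fixes all earlier ones. So the differences are orthogonal, and $\|\kappa\|^2=\rho$.

Now fix $C=C_j$ and $S=S_j$. Put $\Lambda_A=\sum_i1/\mu_A(i)$, $m=L^{|C|}\ge4$ and $y=L^{-|C\setminus S|}\le1/2$. Cauchy--Schwarz within each row gives $\Lambda_S\le y^2\Lambda_C$, and over the whole table it gives $\Lambda_C\ge m^2\ge4m$. Therefore
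\[
\Lambda_C\ge\rho_C-\rho_S=\Lambda_C-\Lambda_S-3m(1-y)\ge(1-y)\big(\tfrac14+y\big)\Lambda_C\ge\tfrac14\Lambda_C .
\]
Summing over $j$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:smooth}: Local Moves}\label{app:smooth}

Fix a coordinate $a=(D,i_D)$, and let $\bar D$ consist of $D$ and its neighbors. For $U\subseteq D$, let $\chi^U$ be the setting of $\bar D$ that agrees with $i_D$ on $U$ and equals $L$ elsewhere. Every complete set that meets $D$ lies in $\bar D$. So changing an individual from $\chi^\emptyset$ to $\chi^U$ adds $\sum_{\emptyset\ne U'\subseteq U}e_{(U',i_{U'})}$ to $T$, whatever the values outside $\bar D$. Here $e$ denotes a coordinate vector.

Define two patterns for a list of $2^{|D|-1}$ individuals. In pattern $0$ they carry, in a fixed order, the settings $\chi^U$ with $|D\setminus U|$ odd. In pattern $1$ they carry those with $|D\setminus U|$ even. Switching from pattern $0$ to pattern $1$ changes $W$ by
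\[
\sum_{U\subseteq D}(-1)^{|D\setminus U|}\sum_{\emptyset\ne U'\subseteq U}e_{(U',i_{U'})}=e_a .
\]

Color the coordinates with at most $K$ colors so that coordinates of the same color have disjoint sets $\bar D$. Form disjoint groups of $2^{\lceil b\rceil}$ individuals, and assign $\lfloor cN\rfloor$ groups to each color. Call a pair (group, coordinate $a$ of its color) \emph{active} if the first $2^{|D|-1}$ members of the group show one of the two patterns of $a$. The number $M_a$ of active groups for $a$ is binomial, with $\lfloor cN\rfloor$ trials and success probability at least $c$. Hence $\E(M_a+1)^{-1}\le K/N$.

Condition on the set of active pairs and on all variables other than those that the active patterns can change, namely the values on $D$ of the individuals concerned. What remains is a choice of pattern for each active pair. These choices do not affect which pairs are active. They are independent, because no clique meets the sets $D$ of two coordinates of the same color. The probability $q_a$ of pattern $1$ depends only on $a$ and lies in $[c,1-c]$. Conditionally, $W$ is thus a fixed vector plus a vector with independent $\mathrm{Bin}(M_a,q_a)$ coordinates.

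For large $N$, the law of total covariance now gives $N\Sigma\succeq\operatorname{diag}(q_a(1-q_a)\E M_a)\succeq cNI$. Since $\Sigma$ does not depend on $N$, this proves the first claim.

Let $B\sim\mathrm{Bin}(M,q)$. Relative to $\mathrm{Bin}(M+1,q)$, the laws of $B$ and $B+1$ have likelihood ratios $\frac{M+1-k}{(M+1)(1-q)}$ and $\frac k{(M+1)q}$ at $k$. Their $\chi^2$ divergences from it are $\frac q{(M+1)(1-q)}$ and $\frac{1-q}{(M+1)q}$. Since $\Hel^2\le\chi^2$, the triangle inequality gives $\Hel^2(B+j,B)\le Kj^2/(M+1)$ for integers $j$ and $q\in[c,1-c]$. As $\Hel^2$ is subadditive over products and jointly convex,
\[
\Hel^2(W+h,W)\le K\sum_ah_a^2\,\E(M_a+1)^{-1}\le K|h|^2/N .
\]
\qed

\section{Proof of Lemma~\ref{lem:coupling}: Coupling with the Gaussian}

Let $R(\x,\x')$ be the jump rates of an irreducible chain that is reversible for $p$, and let $\mathcal L$ be its generator. Let the vector function $g$ solve $-\mathcal Lg=T-\E T$. Write $\nabla u=u(\x')-u(\x)$. Reversibility gives, for every function $u$,
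\begin{equation}\label{eq:dirichlet}
\E[(T-\E T)u]=\tfrac12\E\sum_{\x'}R(\x,\x')\,\nabla g\,\nabla u .
\end{equation}
Define
\[
\delta=\Sigma^{-1/2}\nabla T,\qquad M_k(\x)=\tfrac12\sum_{\x'}R(\x,\x')\,\nabla g\otimes\delta^{\otimes k}.
\]
By \eqref{eq:dirichlet}, $\E M_1=\Sigma^{1/2}$. Exchanging $\x$ and $\x'$ shows that $\E M_2=0$. Suppose that $\Gamma,\beta>0$ satisfy
\begin{equation}\label{eq:moments}
\E\|M_k\|^2\le\Gamma\beta^{2k-2}\quad(k\ge1),\qquad
\|\E M_k\|^2\le\Gamma\beta^{2k-4}\quad(k\ge3).
\end{equation}
We will show that the quadratic Wasserstein distance then satisfies
\begin{equation}\label{eq:w2}
\mathcal W_2(P,\phi)\le K\sqrt\Gamma+\beta\sqrt{\tr\Sigma}.
\end{equation}

\paragraph{Interpolation.}
Let $\zeta$ be an independent standard normal vector in $\R^d$. Put $\bar W=W-N\E T$ and
\[
X_\alpha=\cos\alpha\,\bar W+\sin\alpha\,\sqrt N\,\Sigma^{1/2}\zeta,\qquad 0\le\alpha\le\pi/2 .
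\]
The laws of $X_\alpha$ solve the continuity equation with velocity $v_\alpha=\E[\dot X_\alpha\mid X_\alpha]$. For such a curve, the distance $\mathcal W_2$ between the endpoints is at most $\int\|v_\alpha\|_2\,d\alpha$ \citep[Theorem~8.3.1]{ags}. We always have $\|v_\alpha\|_2\le\|\dot X_\alpha\|_2=\sqrt{N\tr\Sigma}$. So the angles below $\alpha_0=\arctan(\beta/\sqrt N)$ contribute at most $\beta\sqrt{\tr\Sigma}$.

Let $\alpha>\alpha_0$ and $s=\cot\alpha/\sqrt N$, so that $s\beta\le1$. Replacing $\x^m$ by $\x'$ has the same effect on $X_\alpha$ as shifting $\zeta$ by $s\delta$. Inside an expectation, this shift amounts to multiplying by
\[
e^{s\delta\cdot\zeta-s^2|\delta|^2/2}=\sum_{k\ge0}\frac{s^k}{k!}\langle\delta^{\otimes k},H_k(\zeta)\rangle .
\]
Here $H_k$ is the $k$th Hermite tensor. Different orders are orthogonal, and $\E\langle A,H_k\rangle^2=k!\|A\|^2$ for symmetric $A$. Apply \eqref{eq:dirichlet} to each individual in turn. For bounded measurable $f:\R^d\to\R^d$ we obtain
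\[
\E[f(X_\alpha)\cdot\bar W]=\E\Big[f(X_\alpha)\cdot\sum_{k\ge1}\frac{s^k}{k!}\sum_mM_k(\x^m)H_k(\zeta)\Big],
\]
where $H_k$ is contracted with the last $k$ indices of $M_k$. Also $\cos\alpha\sqrt N\,\Sigma^{1/2}\zeta=\sin\alpha\cdot Ns(\E M_1)\zeta$. It follows that $v_\alpha=-\sin\alpha\,\E[\Xi\mid X_\alpha]$, where
\[
\Xi=s\sum_m\big(M_1(\x^m)-\E M_1\big)\zeta+\sum_{k\ge2}\frac{s^k}{k!}\sum_mM_k(\x^m)H_k(\zeta).
\]
By orthogonality, independence of the individuals, and \eqref{eq:moments},
\[
\E|\Xi|^2\le N\sum_{k\ge1}\frac{s^{2k}}{k!}\E\|M_k\|^2+N^2\sum_{k\ge3}\frac{s^{2k}}{k!}\|\E M_k\|^2
\le e\,\Gamma\,(Ns^2+N^2\beta^2s^6).
\]
Thus $\|v_\alpha\|_2\le K\sqrt\Gamma\,(1+\beta N^{-1/2}\sin^{-2}\alpha)$. Since $\int_{\alpha_0}^{\pi/2}\sin^{-2}\alpha\,d\alpha=\sqrt N/\beta$, this proves \eqref{eq:w2}. We apply it to two chains, using $\tr\Sigma\le d\le Kn$.

\paragraph{The Gibbs Sampler.}
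Let $M_{k,v}=\frac12\sum_{\x'}R(\x,\x')\,\nabla g\otimes(\nabla T)^{\otimes k}$, with the sum restricted to moves at node $v$. For such a move, $\nabla T$ is supported on the coordinates with $v\in D$, so $|\nabla T|^2\le K$. It also follows that $M_{k,v}$ and $M_{k,v'}$ are orthogonal unless $v$ and $v'$ are equal or adjacent. The rates at a node sum to at most one. Using $\Sigma\succeq cI$ and then Jensen's inequality, we get
\[
\|M_k\|^2\le K^k\sum_v\|M_{k,v}\|^2\le K^k\sum_{\x'}R(\x,\x')|\nabla g|^2 .
\]
By \eqref{eq:dirichlet}, the last sum has expectation $2\E[(T-\E T)\cdot g]$, which is at most $2\tau\tr\Sigma$ by the definition of the spectral gap. So \eqref{eq:moments} holds with $\beta\le K$ and $\Gamma\le Kn\tau$. This gives $\mathcal W_2^2\le Kn\tau$.

\paragraph{Independent Resampling.}
Take $R(\x,\x')=p(\x')$ and $g=T$. Then $|\nabla g|^2\le d$ and $|\delta|^2\le\beta^2$ with $\beta^2=Kd\ge d$, so $\E\|M_k\|^2\le d\beta^{2k}$. When $\x$ and $\x'$ are independent draws from $p$, the vector $\delta$ has mean zero and covariance $2I$. Let a tilde denote an independent copy of this pair. For $k\ge3$,
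\[
\|\E M_k\|^2=\tfrac14\E\big[(\nabla T\cdot\widetilde{\nabla T})(\delta\cdot\tilde\delta)^k\big]
\le\tfrac14d\beta^{2k-4}\,\E(\delta\cdot\tilde\delta)^2=d^2\beta^{2k-4}.
\]
So \eqref{eq:moments} holds with $\Gamma=d\beta^2$. This gives $\mathcal W_2^2\le Kn^2$. \qed

\section{Proof of Lemma~\ref{lem:test}: A Cubic Test}

We may assume $\gamma=\gamma(Y)>0$. Put $A=\E Y^{\otimes3}/\gamma$, a symmetric tensor of norm one. Define
\[
t_k=\sum_jA_{jjk},\qquad h(y)=A(y,y,y)-3\,t\cdot y .
\]
Let $Y^m=Y(\x^m)$ and $f=h(N^{-1/2}\sum_mY^m)$, which is a cubic polynomial in $W$. Under $\phi$ the argument of $h$ is standard normal, so $\E_\phi f=0$ and $\E_\phi f^2=6$. Lemma~\ref{lem:lattice}(ii) and hypercontractivity give $|\E_Qf|\le K\eta$ and $\E_Qf^2\le K$.

Under $P$, expand
\[
N^{3/2}f=\sum_{i,j,k\text{ distinct}}A(Y^i,Y^j,Y^k)+3\sum_{i\ne j}\big(A(Y^i,Y^i,\cdot)-t\big)\cdot Y^j+\sum_ih(Y^i).
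\]
Since $\E A(Y,Y,\cdot)=t$, the first two kernels are centered in each argument. Hence $\E_Pf=\gamma/\sqrt N$. With $B=K_0N$ we have
\[
|t|^2\le\E|A(Y,Y,\cdot)|^2\le B\,\E\|A(Y,\cdot,\cdot)\|^2=B,\qquad \E A(Y,Y,Y)^2\le B^2 .
\]
The three terms of the expansion therefore have variances at most $6N^3$, $18N^2B$ and $N(2B^2+18B)$. So $\operatorname{Var}_Pf\le K$.

Let $f_0=f-\E_Qf$ and $\Delta=|\E_Pf_0|\ge\gamma/\sqrt N-K\eta$. By Cauchy--Schwarz,
\[
\Delta=\Big|\sum f_0\,(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)\Big|
\le\Hel\,\big(2\E_Pf_0^2+2\E_Qf_0^2\big)^{1/2}\le K\,\Hel\,(1+\Delta).
\]
Thus $\Hel\ge c\min(1,\Delta)$. \qed

\section{Proof of Lemma~\ref{lem:example}: A Model with Large Skewness}\label{app:example}

The variables are spins $\pm1$. We use the following fact: there are absolute constants $d_0$ and $h_0>0$ such that, for every $r\ge1$, some graph on $r$ vertices has maximum degree at most $d_0$ and at least $h_0|U|$ edges leaving each vertex set $U$ with $|U|\le r/2$. For large $r$, take a suitable $4$-regular graph \citep{bollobas}. For small $r$, take the complete graph. A \emph{bundle} of size $r$ is a list of $r$ spins joined by such a graph.

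\paragraph{Construction.}
Consider the binary tree of strings $s\in\{0,1\}^t$ with $0\le t\le k$. At a string of length $t$, place $r=k-t+1$ bundles of size $r$. Name them $B(s,j)$ for $j\in\{0\}\cup\{t+1,\dots,k\}$. The number of spins is $n=\sum_t2^t(k-t+1)^2$, which lies between $m$ and $12m$.

The root bundles $B(\emptyset,j)$ with $j\ge1$ are \emph{sources}. Every other bundle has a set of \emph{inputs}, which is empty for $B(\emptyset,0)$. If $s'$ is obtained by appending a bit to a string $s$ of length $t$, then $B(s',j)$ has the input $B(s,j)$. If the appended bit is $1$, then $B(s',0)$ also has the input $B(s,t+1)$. For a non-source bundle $B$ of size $r$, define the link sum
\[
E_B=\sum_{l=1}^rx_{B,l}\prod_{B'\text{ input of }B}x_{B',l}.
\]
The model is
\[
p(\x)\propto\exp\Big(J_1\sum_BE_B+J_2\sum_{uv\text{ edge within a bundle}}x_ux_v\Big).
\]
Choose $J_1$ with $e^{-J_1}=1/100$, and then $J_2$ with $2e^{6J_1-J_2h_0/10}=1/100$. Each bundle is an input of at most two others, so each spin occurs in at most three link terms. Join two spins if they occur in a common term, and assign each term to a maximal clique containing it. The resulting model has no isolated nodes and is $b$-bounded for an absolute $b$.

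\paragraph{Flips.}
Given a bundle $B$, assign it the sign $-1$, and assign $+1$ to all sources other than $B$. Working down from the root, assign to every remaining bundle the product of the signs of its inputs. The \emph{flip at $B$} multiplies the spins of each bundle by its sign. It preserves all terms within bundles and all $E_{B'}$ with $B'\ne B$. If $B$ is a source, the flip therefore preserves $p$. Otherwise it negates $E_B$, and since it is a bijection,
\begin{equation}\label{eq:flip}
\Pr(E_B\le-r/2)\le e^{-J_1r}=100^{-r}.
\end{equation}

\paragraph{Reliability.}
The \emph{value} of a bundle is its majority spin, with ties broken by the first spin. Call a bundle of size $r$ \emph{split} if more than $r/20$ of its spins differ from its value. Condition on all spins outside the bundle, and compare a split setting with the all-plus setting. The split setting loses at least $J_2h_0r/10$ from edges within the bundle, and gains at most $6J_1r$ from link terms. There are at most $2^r$ settings, so the bundle is split with probability at most $100^{-r}$.

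Call a non-source bundle \emph{wrong} if its value is not the product of the values of its inputs. Suppose that $B$ is wrong and that neither $B$ nor any of its inputs is split. Then at most $r/20+2(r+1)/20\le r/4$ terms of $E_B$ equal $+1$, so $E_B\le-r/2$. By \eqref{eq:flip}, $B$ is wrong with probability at most $4\cdot100^{-r}$.

Each leaf $s\in\{0,1\}^k$ carries a single spin $y_s$. Let $\xi_j$ be the value of the source $B(\emptyset,j)$. If no bundle on the path from the root to $s$ is wrong, then induction along the path gives $y_s=\prod_j\xi_j^{s_j}$. The path has $r$ bundles of each size $r\le k+1$, so this identity fails with probability at most $4\sum_{r\ge1}r\,100^{-r}<1/20$. With addition modulo two, it follows that
\begin{equation}\label{eq:triple}
\E[y_sy_{s'}y_{s+s'}]\ge1-2\cdot\tfrac3{20}>\tfrac12 .
\end{equation}

\paragraph{The Feature Vector.}
Let $Y=(y_s)_{s\ne0}$. It is an affine function of $T$, and $|Y|^2=m-1$. The flip at source $j$ preserves $p$ and multiplies $y_s$ by $(-1)^{s_j}$. Hence $\E y_s=0$ for $s\ne0$, and $\E y_sy_{s'}=0$ for $s\ne s'$. So $Y$ is standardized. There are $(m-1)(m-2)$ ordered pairs of distinct nonzero strings, and by \eqref{eq:triple} each gives a different entry of $\E Y^{\otimes3}$ that exceeds $1/2$. Therefore $\gamma(Y)^2\ge(m-1)(m-2)/4$. \qed

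\end{document}
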